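\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{claim}{Claim}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{condition}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pc}{\phi_{\mathrm{c}}}
\newcommand{\ps}{\phi_{\mathrm{s}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Sharp threshold for detecting and estimating one principal component in high-dimensional elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbf{x}_1,\dots,\mathbf{x}_N$ be i.i.d.\ $M$-variate elliptical vectors with radius $\xi$ and scatter matrix $I+hvv^*$, where $h$ is fixed, $v$ is an unknown unit vector and $M/N\to\phi_0>0$. When the radius is concentrated, the largest sample eigenvalue behaves as for Gaussian data and does not react to a spike $h>0$ if $\phi_0>h^2$. We show that this is in general not the limit of inference, and we determine the limit. For every law of the radius, a one-dimensional variational formula defines a critical ratio $\pc$. If $M/N$ stays below $\pc$, sphericity can be rejected consistently and $v$ can be estimated with nonvanishing correlation. If $M/N$ stays above $\pc$, neither is possible, and the log-likelihood ratio is asymptotically Gaussian, which gives the exact power envelope. This second statement assumes that $\phi_0>1$ or that the length of an observation carries at most polynomially many bits about its direction. For $h>0$, $\pc$ lies asymptotically between $h^2$ and $3h^2+4h+2$. The upper value holds for a constant radius and is attained by a weighted principal component analysis. If $\log\xi$ has a log-concave density, then $\pc\to h^2$ if and only if $M^2\Var(\log\xi)\to\infty$.
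\end{abstract}

\section{Introduction}

Consider $N$ independent copies of the elliptical vector
\begin{equation}\label{eq:model}
\mathbf{x}=\xi\,\Sigma^{1/2}\mathbf{u}\in\R^M,\qquad \Sigma=I+hvv^*.
\end{equation}
Here $\mathbf{u}$ is uniform on the unit sphere $\Sp^{M-1}$, the radius $\xi>0$ is independent of $\mathbf{u}$, the number $h\in(-1,\infty)\setminus\{0\}$ is fixed, and $\phi=M/N\to\phi_0>0$. The two basic tasks of principal component analysis (PCA) are to distinguish such data from spherical data and to estimate the unit vector $v$.

For Gaussian data the answer is classical. The largest sample eigenvalue and its eigenvector react to a spike $h>0$ exactly when $\phi_0<h^2$ \cite{BBP,Paul}, and no test is consistent when $\phi_0>h^2$ \cite{OMH}. For elliptical data, Wen, Xie, Yu and Zhou \cite{WXYZ} proved that the largest eigenvalue has the Tracy-Widom limit of the Gaussian case when the relative fluctuations of $\xi^2$ are at most of order $M^{-1/2}$, in the sense of a tail condition. Their class contains the constant radius and the Pearson type II laws. This universality has since been extended to spread-out radii \cite{DX} and to vectors with concentrated quadratic forms \cite{CL,MFM}. See also \cite{HLLZ} for sphericity tests based on linear spectral statistics.

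Throughout the class of \cite{WXYZ}, the largest root test thus has trivial power if $0<h<\sqrt{\phi_0}$. We ask whether anything can be learned in that region. The identity
\[
M\log\|\mathbf{x}\|^2=M\log\xi^2+M\log\big(1+h(v^*\mathbf{u})^2\big)
\]
suggests that the answer depends on the radius. The last term is close to $hM(v^*\mathbf{u})^2$, which is of order one. Each length is therefore a phaseless measurement of $v$ with noise $M\log\xi^2$. This noise is of order $\sqrt M$ for Gaussian data, but it is of order one for the uniform law on a solid ellipsoid, and it vanishes for a constant radius. Informally, our result is the following.

\begin{claim}
Let $\pc$ be the number defined in \eqref{eq:phic}. Consistent detection and nontrivial estimation of $v$ are possible if $\phi$ stays below $\pc$. Under Condition \ref{cond:3}, both are impossible if $\phi$ stays above $\pc$. For $h>0$,
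\[
h^2-o(1)\le\pc\le3h^2+4h+2+o(1).
\]
Gaussian data attain the lower bound and a constant radius attains the upper bound.
\end{claim}

Both extremes belong to the Tracy-Widom class of \cite{WXYZ}. For example, if the radius is constant and $M=N$, the largest eigenvalue sees no spike with $0<h<1$, while a weighted PCA detects every $h>0$.

We now describe the closest earlier work. That non-Gaussian noise can lower a spectral threshold is known for spiked Wigner matrices \cite{PWBM}. For phase retrieval with isotropic Gaussian measurement vectors, Lu and Li \cite{LL} and Mondelli and Montanari \cite{MM} analyzed weighted spectral estimators. The latter paper also proves a second moment lower bound, which is sharp in the noiseless limit. Barbier et al.\ \cite{BKMMZ} proved the replica formula for generalized linear models with a fixed output channel, and this locates the recovery threshold in those models. In \eqref{eq:model}, however, the measurement vectors are themselves spiked along $v$. For unlabeled data with one distinguished direction, a variational formula of our type was predicted by the replica method \cite{WN,RV}. Gaussian limits of the log-likelihood ratio are known up to the recovery threshold for spiked Wigner matrices \cite{EKJ}, and in part of the conjectured region for spiked rectangular matrices \cite{EJ}.

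The contributions of this paper are as follows. We prove that detection and estimation in \eqref{eq:model} have a common sharp threshold. The law of the radius may depend on $N$, may be discrete and needs no moments. We find the limit of the likelihood ratio in the whole undetectable region, including cases in which $\pc$ is strictly larger than the ratio reached by the weighted PCA. This extends the power envelope of \cite{OMH}. We then characterize the radii for which the Gaussian threshold is the true one, and we solve the constant radius case explicitly for $h>0$. The first three theorems hold for general axially symmetric data with labels, so they also cover real phase retrieval with spherical measurement vectors. We treat a single spike, and we do not compute the optimal correlation in the detectable region.

Section \ref{sec:2} contains the notation and conditions. Section \ref{sec:3} states the results and sketches the proofs. Section \ref{sec:4} collects preliminary lemmas, which are proved in the Appendix. The main proofs occupy Sections \ref{sec:5} to \ref{sec:8}.

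\section{Notation and basic conditions}\label{sec:2}

The letters $C,c$ denote positive constants that do not depend on $N$. We write w.h.p.\ for ``with probability tending to one''. The variables $Z$ and $G$ are standard normal and independent of everything else. Their density is $p$ and their distribution function is $\Phi$. The uniform probability measure on $\Sp^{M-1}$ is $\dd w$, and $p_M$ is the density of $\sqrt M$ times a coordinate of a uniform point. We write $\mathcal{L}$ for laws, $\mathsf{I}$ for mutual information and $\lambda_1$ for the largest eigenvalue.

\begin{defn}[Channel]
A channel is a law $P=P_N$ of a pair $(Y,S)\in\R\times[-\sqrt M,\sqrt M]$. Given $v\in\Sp^{M-1}$, let $(Y_i,S_i)_{i\le N}$ be i.i.d.\ with law $P$, let $\omega_i$ be independent and uniform on the unit sphere of $v^\perp$, and put
\begin{equation}\label{eq:theta}
\theta_i=M^{-1/2}S_iv+(1-S_i^2/M)^{1/2}\omega_i .
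\end{equation}
The law of the data $(Y_i,\theta_i)_{i\le N}$ is $\PP_v$, and $\PP_1=\int\PP_v\,\dd v$.
\end{defn}

A \emph{null law} is a law of the data under which the $\theta_i$ are i.i.d.\ uniform and independent of $(Y_i)_{i\le N}$. We denote by $\PP_0$ the null law under which $(Y_i)_{i\le N}$ has the same distribution as under $\PP_v$. For $w\in\Sp^{M-1}$ we put $S_i(w)=\sqrt M\,w^*\theta_i$.

The model \eqref{eq:model} has this form with $\theta=\mathbf{x}/\|\mathbf{x}\|$ and $Y=M\log\|\mathbf{x}\|^2$, and spherical data follow a null law. With $G_M=\sqrt M\,v^*\mathbf{u}$, the \emph{elliptical channel} is
\begin{equation}\label{eq:ell}
Y=W+U,\quad W=M\log\xi^2,\quad U=M\log\Big(1+\frac{hG_M^2}{M}\Big),\quad S=\frac{\sqrt{1+h}\,G_M}{\sqrt{1+hG_M^2/M}} .
\end{equation}

For $q\in[0,1)$ let $S_{[q]}=\sqrt q\,S+\sqrt{1-q}\,Z$, and let $\ell_q(y,s)p(s)$ be its conditional density given $Y=y$. Define
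\[
\Psi(q)=\E\big[\ell_q(Y,Z)\log\ell_q(Y,Z)\big],\qquad \Gamma(q)=-\tfrac12\big(q+\log(1-q)\big),\qquad a(Y)=\E[S^2\mid Y]-1 .
\]
Thus $\Psi(q)$ is the mean relative entropy of $\mathcal{L}(S_{[q]}\mid Y)$ with respect to the standard normal law. The \emph{critical ratio} and the \emph{spectral ratio} are
\begin{equation}\label{eq:phic}
\pc=\sup_{0<q<1}\frac{\Psi(q)}{\Gamma(q)},\qquad \ps=\E\,a(Y)^2 .
\end{equation}
Both may depend on $N$. We assume the next two conditions throughout.

\begin{condition}\label{cond:1}
$N\to\infty$ and $\phi=M/N\to\phi_0\in(0,\infty)$. We write $\alpha=N/M$.
\end{condition}

\begin{condition}\label{cond:2}
$(Y,-S)$ has the same law as $(Y,S)$, and $\E e^{c_0S^2}\le1/c_0$ for a constant $c_0>0$.
\end{condition}

The elliptical channel satisfies Condition \ref{cond:2} for every law of the radius, because $S^2\le(1+|h|)G_M^2$. The last condition is used only in Theorem \ref{thm:imp}.

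\begin{condition}\label{cond:3}
Either $\phi_0>1$, or $\sup_{q<1}\Psi(q)\le N^{C}$ for some constant $C$.
\end{condition}

\begin{rem}\label{rem:cond}
For the elliptical channel, $S$ has a bounded density and a bounded variance, so $\Psi(q)\le\mathsf{I}(Y;S)+C$. If $W$ has a density $f_W$, then $\mathsf{I}(Y;S)$ is the difference of the differential entropies of $W+U$ and $W$. Hence
\begin{equation}\label{eq:MI}
\mathsf{I}(Y;S)\le\tfrac12\log\big(2\pi e(\Var W+C)\big)+\log\|f_W\|_\infty .
\end{equation}
Condition \ref{cond:3} therefore holds if $\Var W$ and $\|f_W\|_\infty$ are at most $\exp(N^C)$. If the radius is discrete, then so is $\mathcal{L}(S\mid Y)$, and Lemma \ref{lem:psi}(d) with $\sigma\to0$ gives $\pc\ge1$. In that case the hypothesis on $\pc$ in Theorem \ref{thm:imp} already implies $\phi_0>1$.
\end{rem}

\section{Main results}\label{sec:3}

Tests and estimators may be randomized and may depend on the channel, but not on $v$. Estimators are unit vectors. The letter $\tau$ denotes a fixed positive constant.

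\subsection{The sharp threshold}

\begin{thm}[Undetectable region]\label{thm:imp}
Suppose that Conditions \ref{cond:1}, \ref{cond:2} and \ref{cond:3} hold and that $\pc\le(1-\tau)\phi$.

\textup{(a)} Every estimator satisfies $\int\E_v(\hat v^*v)^2\,\dd v\to0$.

\textup{(b)} Suppose that $\ps/\phi\to\beta$. Then $\beta<1$, the laws $\PP_0$ and $\PP_1$ are mutually contiguous, and under $\PP_0$
\[
\log\frac{\dd\PP_1}{\dd\PP_0}\Longrightarrow\mathcal{N}\Big(-\frac{\Gamma(\beta)}2,\ \Gamma(\beta)\Big).
\]

\textup{(c)} In the setting of \textup{(b)}, a test of asymptotic level $\mathsf{a}\in(0,1)$ under $\PP_0$ has asymptotic power at most
\[
\Phi\big(\Phi^{-1}(\mathsf{a})+\sqrt{\Gamma(\beta)}\big)
\]
under $\PP_1$. This power is attained at every $v$ by a test that has level $\mathsf{a}$ under all null laws.
\end{thm}

\begin{thm}[Detectable region]\label{thm:pos}
Suppose that Conditions \ref{cond:1} and \ref{cond:2} hold and that $\pc\ge(1+\tau)\phi$. There is a test whose rejection probability tends to $0$ uniformly over null laws, and to $1$ under $\PP_v$ uniformly in $v$. There are an estimator $\hat v$ and a constant $c>0$ such that $\inf_v\PP_v(|\hat v^*v|\ge c)\to1$.
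\end{thm}

\subsection{Weighted PCA}

Lemma \ref{lem:psi}(b) shows that $\ps\le\pc$. Below $\ps$, one eigenvector computation suffices. For a constant $K$ put
\[
b(y)=\frac{a(y)\wedge K}{\alpha\,\E[a(Y)(a(Y)\wedge K)]},\qquad \mathcal{D}=\sum_{i=1}^N\frac{b(Y_i)}{1+b(Y_i)}\,\theta_i\theta_i^* .
\]
These weights are the analogue of those in \cite{MM}.

\begin{thm}\label{thm:spec}
Suppose that Conditions \ref{cond:1} and \ref{cond:2} hold and that $\ps\ge(1+\tau)\phi$. Let $K$ be a large enough constant and $z_0=1+\alpha\E b(Y)$. There is $c>0$ such that $\lambda_1(\mathcal{D})\le z_0-c$ w.h.p.\ under $\PP_0$. Under $\PP_v$, $\lambda_1(\mathcal{D})-z_0\to0$ in probability, and the top eigenvector satisfies $|\hat v^*v|\ge c$ w.h.p.
\end{thm}

\subsection{The threshold for elliptical distributions}

In the next two theorems the channel is \eqref{eq:ell}.

\begin{thm}[Range of the threshold]\label{thm:range}
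For every sequence of laws of the radius,
\begin{equation}\label{eq:phis}
\ps=h^2+(1+h)^2\Var\big(\E[G^2\mid W+hG^2]\big)+o(1).
\end{equation}
If $h>0$, then $\pc\le3h^2+4h+2+o(1)$, and for a constant radius both $\ps$ and $\pc$ converge to $3h^2+4h+2$. If $-1<h<-1/3$ and the radius is constant, then $\lim\ps<1\le\pc$.
\end{thm}

The Gaussian threshold is tied to the following asymptotic translation invariance of $W$:
\begin{equation}\label{eq:TI}
\big\|\mathcal{L}(W+Z+t)-\mathcal{L}(W+Z)\big\|_{\mathrm{TV}}\to0\qquad\text{for every }t\in\R .
\end{equation}

\begin{thm}[Universality of the Gaussian threshold]\label{thm:univ}
\textup{(a)} $\ps\to h^2$ if and only if \eqref{eq:TI} holds.

\textup{(b)} Property \eqref{eq:TI} is necessary for $\pc\to h^2$. It is sufficient if $h\ge1$ or $\sup_N\mathsf{I}(Y;S)<\infty$.

\textup{(c)} If $W$ has a log-concave density, then $\pc\to h^2$ if and only if $\Var W\to\infty$.
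\end{thm}

\begin{rem}
Part \textup{(c)} gives $\pc\to h^2$ for Gaussian and multivariate Student data. For these laws, Theorem \ref{thm:imp}(c) is the envelope that \cite{OMH} found for Gaussian data of unknown scale. For a Pearson type II law with a fixed shape parameter $k$, $\xi^2$ is proportional to a $\mathrm{Beta}(M/2,k)$ variable. The case $k=1$ is the uniform law on a solid ellipsoid. Here $W$ is tight after centering, so \eqref{eq:TI} fails along every subsequence and $\liminf\ps>h^2$.
\end{rem}

\subsection{Sketch of the proof}

We first compute the relative entropy of $\PP_1$ with respect to $\PP_0$ for bounded Lipschitz likelihoods, in the presence of a Gaussian side observation of $v$. We add one sample at a time, as in \cite{RP}. This gives an approximate Hamilton-Jacobi equation in the spirit of \cite{Mourrat}, which we solve along the adaptive paths of \cite{BM}. Theorem \ref{thm:pos} follows from the resulting formula, together with a net argument when the supremum in \eqref{eq:phic} is approached near $q=1$.

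The main work is Theorem \ref{thm:imp}. The second moment of the likelihood ratio may be infinite. Also, the true channel cannot simply be replaced by a smooth one, because smoothing destroys information. We show instead that directions $w$ correlated with $v$ carry a vanishing amount of likelihood. For $w$ close to $\pm v$ this is an entropy count at all scales. For the remaining $w$, we average over a small part of the noise $\omega_i$. This smooths the likelihood without changing the law of the data. Only then do we smooth the data, by a much smaller amount. Likelihood and data no longer match, but the Donsker-Varadhan inequality still applies, and the side observation makes the bound exponentially small.

We then truncate the second moment on this event, an idea also used for sparse random graph models in \cite{CEJKK}. The truncated second moment is exhausted by spherical harmonics of degree two, and this identifies the limit law.

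\section{Preliminary results}\label{sec:4}

The lemmas of this section are proved in the Appendix. Let
\[
\mathcal{K}_m(s,t)=\frac1{\sqrt{1-m^2}}\exp\Big(\frac{2mst-m^2(s^2+t^2)}{2(1-m^2)}\Big)
\]
be the Mehler kernel, so that $\ell_q(Y,s)=\E[\mathcal{K}_{\sqrt q}(s,S)\mid Y]$.

\begin{lem}\label{lem:sphere}
\textup{(a)} For $j\in\{1,2,3\}$, the density of $\sqrt M$ times a coordinate of a uniform point of $\Sp^{M-j}$ is at most $(1+o(1))p$ on $\R$. It equals $(1+o(1))p$ on $[-\log N,\log N]$. Both statements are uniform.

\textup{(b)} Let $k_m(s,t)p_M(s)p_M(t)$ be the density of $(S_1(v),S_1(w))$ under $\PP_0$, where $m=v^*w$. For $|m|\le1/2$ and $|s|,|t|\le\log N$,
\[
k_m(s,t)=\mathcal{K}_m(s,t)-\frac{(s^2-1)(t^2-1)}{2M}+O\Big(\Big(\frac{|m|}M+\frac1{M^2}\Big)(1+s^2+t^2)^4e^{|m|(s^2+t^2)}\Big).
\]
\end{lem}

For $\sigma\in(0,1/2]$, partition $\R$ into the intervals $[k\sigma,(k+1)\sigma)$, $k\in\mathbb{Z}$. Let $\pi_\sigma(y,s)$ be the conditional probability, given $Y=y$, that $S$ lies in the interval containing $s$.

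\begin{lem}\label{lem:psi}
The following hold, with constants depending only on $c_0$.

\textup{(a)} $\Psi$ is nondecreasing and $\Psi(q)=\Gamma(q)+\frac q2\E S^2-\mathsf{I}(S;S_{[q]}\mid Y)\le\Gamma(q)+C$.

\textup{(b)} $\Psi(q)/\Gamma(q)=\ps+O(q)$ for $q\le c$. If $S,S'$ are conditionally independent copies given $Y$, then $\E\mathcal{K}_m(S,S')=1+\ps m^2/2+O(m^4)$ for $|m|\le c$.

\textup{(c)} For fixed $q_1<1$, the variables $\ell_q(Y,Z)$ with $q\le q_1$ are bounded in $L^{1+c}$ by a constant that also depends on $q_1$. Suppose that two sequences of channels satisfying Condition \ref{cond:2} can be coupled so that $\PP(Y\ne\tilde Y)\to0$ and $S-\tilde S\to0$ in probability. Then $\ps-\tilde\phi_{\mathrm{s}}\to0$ and $\sup_{q\le q_1}|\Psi(q)-\tilde\Psi(q)|\to0$.

\textup{(d)} $\Psi(1-\sigma^2)=\E\log(\pi_\sigma(Y,S)/\sigma)+O(1)$ and $\E\log^2\pi_\sigma(Y,S)\le C\log^2\sigma$.
\end{lem}

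\begin{defn}[Regular likelihood]
A function $\ell(y,s)$ is regular if it is even in $s$, if $\int\ell(y,s)p_M(s)\dd s=1$ for all $y$, and if $\log\ell$ is bounded and Lipschitz in $s$, uniformly in $y$ and $N$. Its channel is $P(\dd y)\ell(y,s)p_M(s)\dd s$. We put
\[
u(y;q,x)=\E\,\ell(y,x+\sqrt{1-q}\,Z),\qquad \Psi_\ell(q)=\E\big[(u\log u)(Y;q,\sqrt q\,Z)\big].
\]
\end{defn}

\begin{lem}\label{lem:reg}
\textup{(a)} If $\ell$ is regular, then $\Psi_\ell$ is smooth and convex on $[0,1)$, and $0\le\Psi_\ell'\le C$.

\textup{(b)} Fix $q_1<1$. For every large constant $K$ and all large $N$, there is a regular $\ell^K$ with $|\log\ell^K|\le2K^2$ whose channel is within total variation $Ce^{-cK^2}+o(1)$ of $\mathcal{L}(Y,S_{[q_1]})$. Under this channel $\E S^2\le C$, and
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{q<1}|\Psi_{\ell^K}(q)-\Psi(q_1q)|=0 .
\]
\end{lem}

\section{The relative entropy for regular likelihoods}\label{sec:5}

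In this section $v$ is uniform and the data come from the channel of a regular $\ell$. We also observe $\mathbf{y}_r=r\sqrt M\,v+B_r$, where $B$ is an independent Brownian motion in $\R^M$. Put
\[
\mathcal{Z}_{n,r}=\int\prod_{i\le n}\ell(Y_i,S_i(w))\,e^{\sqrt M\,w^*\mathbf{y}_r-rM/2}\,\dd w,\qquad F_n(r)=\frac1M\E\log\mathcal{Z}_{n,r}.
\]
Then $MF_n(r)$ is the relative entropy of the first $n$ samples and $\mathbf{y}_r$ with respect to their null version, in which the samples follow $\PP_0$ and $\mathbf{y}_r=B_r$.

\begin{prop}\label{prop:free}
For fixed $r\ge0$,
\[
F_N(r)=\sup_{0\le q<1}\Big\{\alpha\Psi_\ell(q)+\frac{rq}2-\Gamma(q)\Big\}+o(1).
\]
\end{prop}

\begin{proof}
Fix a large constant $R$. All estimates below are uniform in $n\le N$.

\emph{Step 1: concentration of overlaps.} Let $\langle\cdot\rangle$ be the posterior average given $n$ samples and $\mathbf{y}_r$. Let $\mathbf{m}_r$ and $\mathbf{C}_r$ be the posterior mean and covariance of $v$, and put $q_n(r)=\E\|\mathbf{m}_r\|^2$. This quantity lies in $[0,1)$ and is nondecreasing in $n$ and in $r$. In terms of the innovation Brownian motion $\tilde B_r=\mathbf{y}_r-\sqrt M\int_0^r\mathbf{m}_s\dd s$, It\^o's formula gives
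\[
\dd\log\mathcal{Z}_{n,r}=\sqrt M\,\mathbf{m}_r^*\dd\tilde B_r+\frac M2\|\mathbf{m}_r\|^2\dd r,\qquad \dd\mathbf{m}_r=\sqrt M\,\mathbf{C}_r\,\dd\tilde B_r .
\]
Hence $F_n'=q_n/2$ and $\int_0^\infty\E\|\mathbf{C}_r\|_F^2\,\dd r\le1/M$.

By rotation invariance, the law of $\mathcal{Z}_{n,r}$ given $v$ does not depend on $v$. The Efron-Stein and Gaussian Poincar\'e inequalities then give $\Var\log\mathcal{Z}_{n,r}\le CM$ for $r\le R+1$. So for $\delta\le1$,
\[
\E\Big|\frac1\delta\int_r^{r+\delta}\big(\|\mathbf{m}_s\|^2-q_n(s)\big)\dd s\Big|\le\frac{C}{\delta\sqrt M}.
\]
Moreover, $\E\|\mathbf{m}_s-\mathbf{m}_r\|^2=q_n(s)-q_n(r)$ for $s\ge r$, and $\int_0^R(q_n(r+\delta)-q_n(r))\dd r\le\delta$. Taking $\delta=M^{-1/3}$, we obtain
\begin{equation}\label{eq:overlap}
\int_0^R\E\Big[\big|\|\mathbf{m}_r\|^2-q_n(r)\big|+\|\mathbf{C}_r\|_F\Big]\dd r\to0 .
\end{equation}

\emph{Step 2: adding one sample.} Let $(Y,\theta)$ be an independent sample from $\PP_0$ and put $A=\langle\ell(Y,\sqrt M\,w^*\theta)\rangle$. This is the predictive density of the next sample, so $M(F_{n+1}-F_n)(r)=\E[A\log A]$.

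Let $w_1,w_2$ be independent posterior samples. We have $\langle(w_1^*w_2-\|\mathbf{m}_r\|^2)^2\rangle=\|\mathbf{C}_r\|_F^2+2\mathbf{m}_r^*\mathbf{C}_r\mathbf{m}_r$. By \eqref{eq:overlap}, each of $w_1^*w_2$, $w_j^*\mathbf{m}_r$ and $\|\mathbf{m}_r\|^2$ differs from $q_n(r)$ by $o(1)$ in $L^1(\PP\otimes\dd r)$. Now expand
\[
\E\big(A-u(Y;q_n(r),\sqrt M\,\mathbf{m}_r^*\theta)\big)^2 .
\]
Each term is the mean of a bounded Lipschitz function of the projections of $\sqrt M\theta$ on $w_1,w_2,\mathbf{m}_r$. Replacing $\sqrt M\theta$ by a standard Gaussian vector costs $o(1)$. The result is a uniformly continuous function of the Gram matrix of these three vectors, and it vanishes when the inner products listed above equal $q_n(r)$. Therefore
\[
\int_0^R\big|M(F_{n+1}-F_n)(r)-\Psi_\ell(q_n(r))\big|\dd r\to0 .
\]
Let $F(t,r)$ be the linear interpolation of $F_n(r)$ at the times $t=n/M$. Since $\sum_n(q_{n+1}-q_n)\le1$,
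\begin{equation}\label{eq:HJ}
e:=\partial_tF-\Psi_\ell(2\partial_rF)\quad\text{satisfies}\quad\int_0^\alpha\!\!\int_0^R|e|\,\dd r\,\dd t\to0 .
\end{equation}
As $\|\mathbf{y}_r\|^2/M\to r(1+r)$, Laplace's method gives, uniformly for $r\le R$,
\begin{equation}\label{eq:init}
F(0,r)+o(1)=\tfrac12\big(r-\log(1+r)\big)=\sup_q\{rq/2-\Gamma(q)\}.
\end{equation}

\emph{Step 3: solving the equation.} Fix a small $\delta>0$. We consider paths $r(t)$ ending at $r(\alpha)=\bar r\in[r,r+\delta]$, and we write $q_t=2\partial_rF(t,r(t))$. The paths below stay in $[0,R]$ because $0\le\Psi_\ell'\le C$.

For the lower bound, fix $q$ and take $\dot r=-2\Psi_\ell'(q)$. By convexity,
\[
\frac{\dd}{\dd t}F(t,r(t))=\Psi_\ell(q_t)-q_t\Psi_\ell'(q)+e\ge\Psi_\ell(q)-q\Psi_\ell'(q)+e .
\]
With \eqref{eq:init}, this gives $F(\alpha,\bar r)\ge\alpha\Psi_\ell(q)+\bar rq/2-\Gamma(q)+\int_0^\alpha e(t,r(t))\dd t-o(1)$.

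For the upper bound, solve $\dot r=-2\Psi_\ell'(q_t)$ backwards from $t=\alpha$. Let $q$ be the maximizer in \eqref{eq:init} at $r(0)$. Then
\begin{align*}
F(\alpha,\bar r)&=\frac{\bar rq}2-\Gamma(q)+\int_0^\alpha\big[\Psi_\ell(q_t)+(q-q_t)\Psi_\ell'(q_t)+e(t,r(t))\big]\dd t+o(1)\\
&\le\alpha\Psi_\ell(q)+\frac{\bar rq}2-\Gamma(q)+\int_0^\alpha e(t,r(t))\dd t+o(1).
\end{align*}
In both cases the map $\bar r\mapsto r(t)$ has derivative at least one, since $\Psi_\ell$ and $F(t,\cdot)$ are convex. By \eqref{eq:HJ}, the average of $\int_0^\alpha|e(t,r(t))|\dd t$ over $\bar r$ tends to zero. As $|F(\alpha,\bar r)-F(\alpha,r)|\le\delta$ and $\delta$ is arbitrary, the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{thm:imp}}\label{sec:6}

The hypothesis says that
\begin{equation}\label{eq:sub}
\alpha\Psi(q)\le(1-\tau)\Gamma(q),\qquad 0\le q<1 .
\end{equation}
Passing to subsequences, we assume $\alpha\ps\to\beta$. Then $\beta\le1-\tau$ by Lemma \ref{lem:psi}(b). If $\phi_0>1$, we decrease $\tau$ so that also $\alpha\le1-\tau$. Define
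\[
f_i(w)=\frac{M+2}{2(M-1)}\,a(Y_i)\big(S_i(w)^2-1\big),\qquad \sum_{j\ge0}t^jU_j=\int\prod_{i\le N}\big(1+tf_i(w)\big)\dd w,\qquad V_k=\sum_{j\le k}U_j .
\]
We shall prove part (a) and the approximation
\begin{equation}\label{eq:TV}
\lim_{k\to\infty}\limsup_{N\to\infty}\|\PP_1-V_k\PP_0\|_{\mathrm{TV}}=0 .
\end{equation}
Parts (b) and (c) are deduced from \eqref{eq:TV} in Section \ref{sec:law}.

\subsection{Reduction and truncation}

We may assume that $\mathcal{L}(S\mid Y=y)$ has a density, which we write as $\ell(y,s)p_M(s)$. Under the second alternative of Condition \ref{cond:3} this is automatic. Indeed, by lower semicontinuity, the mean relative entropy of $\mathcal{L}(S\mid Y)$ with respect to the standard normal law is at most $N^C$.

If $\phi_0>1$, replace $S$ by $(1-\varepsilon_N)S+\varepsilon_N\upsilon$, where $\upsilon$ is independent and uniform on $[-1,1]$ and $\varepsilon_N\to0$. This preserves \eqref{eq:sub} with $\tau/2$ in place of $\tau$. To see this, use Lemma \ref{lem:psi}(b) near $q=0$, Lemma \ref{lem:psi}(a) and $\alpha\le1-\tau$ near $q=1$, and Lemma \ref{lem:psi}(c) in between. For fixed $N$, the optimal value in (a) and the norm in \eqref{eq:TV} are suprema over bounded continuous functions of the data. They are therefore lower semicontinuous as $\varepsilon_N\downarrow0$. If $\varepsilon_N$ is small enough, it suffices to treat the perturbed channel.

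Put $L_w=\prod_i\ell(Y_i,S_i(w))$ and $L=\int L_w\dd w=\dd\PP_1/\dd\PP_0$. Fix a small $\epsilon>0$ and set $\delta=\tau\epsilon^4/10$. Let $A_w$ be the event that
\[
\max_i|S_i(w)|\le\log N,\qquad\sum_iS_i(w)^2\le C_0M,\qquad\sum_iS_i(w)^2\one(|S_i(w)|>K)\le\delta M,
\]
and, if $\phi_0\le1$, that also $L_w\le\exp(N^{C_1})$. We choose $C_0$, $C_1$ and $K=K(\delta)$ so large that $\PP_w(A_w)\to1$. For the first three requirements this is possible by Condition \ref{cond:2}. For the last one, use Markov's inequality, the entropy bound above and Lemma \ref{lem:sphere}(a).

\begin{prop}\label{prop:R}
Under $\PP_v$, $\ R_v:=\int_{|v^*w|>\epsilon}L_w\one(A_w)\,\dd w\to0$ in probability.
\end{prop}

Write $w=mv+\sigma w^\perp$, where $\sigma=\sqrt{1-m^2}$ and $w^\perp\perp v$ is a unit vector. By symmetry it suffices to consider $m>\epsilon$. We work on the event $\max_i|S_i|\le\log N$. By \eqref{eq:theta},
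\begin{equation}\label{eq:Sw}
S_i(w)=mS_i+\sigma\sqrt{M-S_i^2}\;\omega_i^*w^\perp .
\end{equation}

\subsection{Proof of Proposition \ref{prop:R}: overlaps close to one}

Here we treat $\sigma\le\sigma_1$, where $\sigma_1$ is a small dyadic constant. Put $\sigma_{\min}=0$ if $\phi_0>1$, and $\sigma_{\min}=\exp(-N^{C_1})$ otherwise. The set $\{w:\sigma\le\rho\}$ has measure at most $C\sqrt M\rho^{M-1}$ for $\rho\le1/2$. By the last requirement in $A_w$, the region $\sigma\le\sigma_{\min}$ contributes $o(1)$.

Let $\mathcal{E}$ be the event that $\max_i|S_i|\le\log N$ and
\[
\prod_{i\le N}\frac{\pi_\rho(Y_i,S_i)}{\rho}\le\rho^{-(1-\tau/2)M}\qquad\text{for all dyadic }\rho\in(\sigma_{\min},\sigma_1].
\]
We claim that $\mathcal{E}$ holds w.h.p. If $\alpha\le1-\tau$, this follows from $\pi_\rho\le1$. Otherwise there are $O(N^{C_1})$ values of $\rho$. By Lemma \ref{lem:psi}(d) and \eqref{eq:sub}, the logarithm of the product has mean at most $(1-\tau)M\log(1/\rho)+CM$. For i.i.d.\ variables $X_i\ge0$,
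\[
\PP\Big(\sum_iX_i\le N\E X_1-t\Big)\le\exp\Big(-\frac{t^2}{2N\E X_1^2}\Big).
\]
Apply this with $X_i=-\log\pi_\rho(Y_i,S_i)$ and $t=\frac\tau4M\log(1/\rho)$. If $\sigma_1$ is small, each $\rho$ fails with probability at most $e^{-cN}$. The claim follows.

Now fix $w$, and let $\rho\in[\sigma,2\sigma)$ be dyadic. On $A_w$ we have $\prod_ip_M(S_i(w))\ge C^{-N}$, with $C$ independent of $K$. Given $(Y_i,S_i)_{i\le N}$, the variables \eqref{eq:Sw} are independent, with densities at most $C\sigma^{-1}e^{-(s-mS_i)^2/2\sigma^2}$. Hence
\[
\E_v\big[L_w\one(A_w)\mid(Y_i,S_i)_{i\le N}\big]\le C^N\prod_i\frac{\kappa(Y_i,S_i)}{\rho},\qquad\kappa(y,t)=\int e^{-(s-mt)^2/2\sigma^2}P(\dd s\mid y).
\]
Summing over the intervals $J$ of the partition of mesh $\rho$, we get
\[
\E\frac{\kappa(Y,S)}{\pi_\rho(Y,S)}\le\E\sum_J\sup_{t\in J}\kappa(Y,t)\le C .
\]
Thus $\E_v[L_w\one(A_w\cap\mathcal{E})]\le C^N\rho^{-(1-\tau/2)M}$. The integral of this bound over $\{\sigma\le\sigma_1\}$ is at most $C^N\sum_{\rho\le\sigma_1}\rho^{\tau M/2-1}$, which tends to zero if $\sigma_1$ is small. We fix such a $\sigma_1$.

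\subsection{Proof of Proposition \ref{prop:R}: intermediate overlaps}

It remains to treat $m>\epsilon$ and $\sigma>\sigma_1$. Let $\eta>0$ be a constant, small in terms of $\epsilon$, $\sigma_1$ and $K$. Split the region into finitely many bands $\mathcal{B}$, on each of which $(1-\eta^2)\bar\sigma\le\sigma\le\bar\sigma$ for some $\bar\sigma$. It suffices to treat one band.

\emph{Step 1: smoothing the likelihood.} Put
\[
\hat\ell(y,s)=\ell(y,s)\,e^{-s^2\one(|s|>K)}\,\one(|s|\le\log N).
\]
Then $L_w\one(A_w)\le e^{\delta M}\prod_i\hat\ell(Y_i,S_i(w))$. By Lemma \ref{lem:sphere}(a), uniformly in $y$,
\[
\int\hat\ell(y,s)\dd s\le C_K,\qquad\int\hat\ell(y,s)p(s)\dd s\le1+o(1).
\]
Let $g(y,\cdot)$ be $\eta$ plus the convolution of $\hat\ell(y,\cdot)$ with the $\mathcal{N}(0,\bar\sigma^2\eta^2)$ density. Then $\log g$ is bounded. For small $\eta$ and large $N$,
\begin{equation}\label{eq:g}
\int g(y,s)p_M(s)\dd s\le1+2\eta,\qquad|\partial_s\log g|\le C\eta^{-3/2}.
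\end{equation}
The first bound holds because the convolution changes $p$ by $O(\eta^2)$ in the supremum norm. For the second, split the differentiated convolution at $\eta^{-1/2}$ standard deviations. The near part is at most $C\eta^{-3/2}g$. The far part is at most $C_K\eta^{-3}e^{-1/(2\eta)}\le\eta\le g$.

Write $\omega_i=\sqrt{1-\eta^2}\,\omega_i'+\eta\,\omega_i''$, where $(\omega_i',\omega_i'')$ is a uniform orthonormal pair in $v^\perp$. Condition on all $(Y_i,S_i,\omega_i')$. Then $S_i(w)=\mu_i(w)+d_i\zeta_i$, where
\[
\mu_i(w)=mS_i+\sqrt{(1-\eta^2)(M-S_i^2)}\;w^*\omega_i',\qquad d_i^2=\sigma^2\eta^2\Big(1-\frac{S_i^2}M\Big)\big(1-(\omega_i'^*w^\perp)^2\big),
\]
and the $\zeta_i$ are independent with densities at most $(1+o(1))p$. By \eqref{eq:Sw}, the factor $\hat\ell(Y_i,S_i(w))$ vanishes unless $\omega_i^*w^\perp=o(1)$, which forces $|\omega_i'^*w^\perp|\le2\eta$. In that case $(1-C\eta^2)\bar\sigma\eta\le d_i\le\bar\sigma\eta$. So in all cases the conditional mean of $\hat\ell(Y_i,S_i(w))$ is at most $(1+C\eta^2)g(Y_i,\mu_i(w))$. By the conditional Markov inequality, w.h.p.
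\begin{equation}\label{eq:band}
\int_{\mathcal{B}}L_w\one(A_w)\dd w\le e^{(\delta+\eta)M}\int_{v^*w>\epsilon}\prod_ig(Y_i,\mu_i(w))\,\dd w .
\end{equation}

\emph{Step 2: smoothing the data.} In Lemma \ref{lem:reg}(b), take $q_1$ close to one and then the truncation level large. We obtain a regular $\ell^\circ$ with $\alpha\Psi_{\ell^\circ}\le\alpha\Psi+\eta$. Its channel $(Y,S^\circ)$ can be coupled to $(Y,S)$, with the same $Y$, so that $\E|S-S^\circ|\le\eta^2$. Define $\theta_i^\circ$ by \eqref{eq:theta} with $(S_i^\circ,\omega_i')$ in place of $(S_i,\omega_i)$. Then $(Y_i,\theta_i^\circ)_{i\le N}$ are data from the regular channel.

W.h.p.\ we have $\|\sum_i\omega_i'\omega_i'^*\|\le C$ and $\max_i|S_i^\circ|\le\log N$. Hence w.h.p., for all $w$,
\[
\sum_i\big|\mu_i(w)-\sqrt M\,w^*\theta_i^\circ\big|\le\sum_i|S_i-S_i^\circ|+2\eta^2\sqrt M\sum_i|w^*\omega_i'|\le C\eta^2M .
\]
By \eqref{eq:g}, the right side of \eqref{eq:band} is then at most $e^{(\delta+C\sqrt\eta)M}\mathcal{Q}$, where
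\[
\mathcal{Q}=\int_{v^*w>\epsilon}\prod_ig(Y_i,\sqrt M\,w^*\theta_i^\circ)\,\dd w .
\]

\emph{Step 3: the side observation.} The law of $\mathcal{Q}$ does not depend on $v$, so we may take $v$ uniform. Let $r=\tau\epsilon^2$ and consider the statistic
\[
\mathcal{T}=\int\prod_ig(Y_i,\sqrt M\,w^*\theta_i^\circ)\,e^{\epsilon\sqrt M\,w^*\mathbf{y}_r-\epsilon^2rM/2}\,\dd w .
\]
By \eqref{eq:g}, its null mean is at most $e^{2\eta N}$. We use the Donsker-Varadhan inequality, then Proposition \ref{prop:free} for $\ell^\circ$, and then \eqref{eq:sub} with $\Gamma(q)\ge q^2/4$. This gives
\[
\frac1M\E\log\mathcal{T}\le F_N(r)+2\alpha\eta\le\sup_q\Big\{\frac{rq}2-\frac{\tau q^2}4\Big\}+C\eta\le\frac{r^2}{4\tau}+C\eta .
\]
On the other hand, restrict the integral in $\mathcal{T}$ to $v^*w>\epsilon$. There the exponent is at least $\epsilon^2rM/2+\epsilon\sqrt M\,w^*B_r$. Since $B_r$ is centered and independent of the data, Jensen's inequality gives $\E\log\mathcal{T}\ge\E\log\mathcal{Q}+\epsilon^2rM/2$. Consequently
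\[
\frac1M\E\log\mathcal{Q}\le-\frac{\tau\epsilon^4}4+C\eta .
\]
As $\log g$ is bounded, $\Var\log\mathcal{Q}=O(M)$ by the Efron-Stein inequality. Recall that $\delta=\tau\epsilon^4/10$. For small $\eta$, the left side of \eqref{eq:band} is therefore exponentially small w.h.p. This proves Proposition \ref{prop:R}.\qed

\subsection{Proof of part (a) and of \eqref{eq:TV}}

Let $v$ be uniform and let $w$ be drawn from the posterior. Then $w$ and the data have the same joint law as $v$ and the data, so $A_w$ holds w.h.p. Also, $\PP(|v^*w|>\epsilon,\,A_w)=\E[R_v/L]$. This tends to zero by Proposition \ref{prop:R}, because $R_v\le L$ and $\PP_1(L<t)\le t$. As $\epsilon$ is arbitrary, $\E(v^*w)^2\to0$. For any estimator,
\[
\E(\hat v^*v)^2\le\E\big\|\E[vv^*\mid\text{data}]\big\|_F\le\big(\E(v^*w)^2\big)^{1/2}.
\]
This proves (a).

Next, choose $\varkappa_N\to0$ so slowly that $A_v'=A_v\cap\{R_v\le\varkappa_N\}$ satisfies $\PP_v(A_v')\to1$. Put $\tilde L=\int L_v\one(A_v')\dd v$. Then $\E_0|L-\tilde L|\to0$. Splitting the double integral according to the size of $v^*w$ gives
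\[
\E_0\tilde L^2\le\varkappa_N+\iint_{|v^*w|\le\epsilon}\Xi(v^*w)^N\dd v\,\dd w,\qquad\Xi(m)=\E\big[k_m(S,S')\one(|S|\vee|S'|\le\log N)\big].
\]
For small $\epsilon$, Lemmas \ref{lem:sphere}(b) and \ref{lem:psi}(b) and Condition \ref{cond:2} give
\[
\Xi(m)=1+\frac{\ps}2\Big(m^2-\frac1M\Big)+O\Big(m^4+\frac{|m|}M+\frac1{M^2}\Big),\qquad|m|\le\epsilon .
\]
The variable $\sqrt M\,v^*w$ has density $p_M\le2p$, and $\beta\le1-\tau$. For small $\epsilon$, dominated convergence yields
\begin{equation}\label{eq:second}
\limsup\E_0\tilde L^2\le\E e^{\beta(G^2-1)/2}=\sum_{j\ge0}u_j,\qquad u_j=\frac{(\beta/2)^j}{j!}\E(G^2-1)^j .
\end{equation}

By \eqref{eq:Sw}, $\E_v[S_i(w)^2-1\mid Y_i,S_i]=(S_i^2-1)(Mm^2-1)/(M-1)$. The same identity holds under $\PP_0$ with $S_i=S_i(v)$, and $\E_0(S_i(v)^2-1)^2=2(M-1)/(M+2)$. Therefore
\begin{equation}\label{eq:ff}
\E_vf_i(w)=\E_0[f_i(v)f_i(w)]=\frac{(M+2)\ps}{2(M-1)^2}\,(Mm^2-1).
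\end{equation}
The $U_j$ are orthogonal under $\PP_0$, and \eqref{eq:ff} gives $\E_1U_j=\E_0U_j^2\to u_j$.

We also need $\E_1U_j^2=O(1)$. The quantity $\E_v[f_i(w_1)f_i(w_2)]$ is a polynomial with bounded coefficients in the three inner products of $v,w_1,w_2$. By sign symmetry it has no linear terms, and its constant term is $O(1/M)$. For uniform $w_1,w_2$, it is thus $O(1/M)$ in every $L^r$, and so is $\E_vf_i(w_1)$. Expanding $U_j^2$ and using the independence of the samples gives the bound.

It follows that $\E_0[\tilde LV_k]=\int\E_v[\one(A_v')V_k]\dd v=\E_1V_k+o(1)$. Together with \eqref{eq:second}, this gives $\limsup\E_0(\tilde L-V_k)^2\le\sum_{j>k}u_j$. Hence \eqref{eq:TV} holds.

\subsection{Proof of parts (b) and (c)}\label{sec:law}

Let $w_1,\dots,w_n$ be independent and uniform. For $A\subset\{1,\dots,n\}$ put $c_A=\E_0\prod_{l\in A}f_1(w_l)$, with the $w_l$ held fixed. Then $c_A=0$ if $|A|=1$, and
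\begin{equation}\label{eq:gen}
\E_0\prod_{l\le n}\Big(\sum_jt_l^jU_j\Big)=\E\Big(1+\sum_{|A|\ge2}c_A\prod_{l\in A}t_l\Big)^N .
\end{equation}
Write $\theta_1=\mathbf{z}/\|\mathbf{z}\|$ with $\mathbf{z}$ standard Gaussian. Then $c_A$ is a bounded multiple of $\E\prod_{l\in A}\mathbf{z}^*D_l\mathbf{z}$, where $D_l=w_lw_l^*-I/M$ is traceless. By Wick's formula, this is a sum of products of traces $\operatorname{Tr}(D_{l_1}\cdots D_{l_j})$ with $j\ge2$ distinct indices. Each such trace is $O(M^{-j/2})$ in every $L^r$. Hence $Nc_A\to0$ in every $L^r$ if $|A|\ge3$.

By \eqref{eq:ff}, the variables $Nc_A$ with $|A|=2$ converge jointly, with all moments, to independent copies of $\beta(G^2-1)/2$. So \eqref{eq:gen} converges coefficientwise to
\[
\prod_{l<l'}\exp\Big(\sum_{k\ge2}\frac{(\beta t_lt_{l'})^k}{2k}\Big).
\]
These are the mixed moments of the power series
\[
\exp\sum_{k\ge2}\Big(t^k\sqrt{\frac{\beta^k}{2k}}\,Z_k-\frac{t^{2k}\beta^k}{4k}\Big),
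\]
where the $Z_k$ are independent standard normal variables. The coefficients of the formal series $\log\sum_jt^jU_j$ are polynomials in the $U_j$. Their joint moments therefore converge to those of a Gaussian family, and so they converge in law. Hence $(U_j)_j$ converges in law to the sequence of coefficients of the last series. Its radius of convergence exceeds one almost surely, and $\sum_{k\ge2}\beta^k/(2k)=\Gamma(\beta)$. With \eqref{eq:TV}, this gives the limit law in (b). Mutual contiguity follows from Le Cam's first lemma.

The upper bound in (c) follows from the Neyman-Pearson lemma and Le Cam's third lemma. To attain it when $\beta>0$, let $k\to\infty$ slowly. Reject when $V_k$ exceeds its conditional $(1-\mathsf{a})$-quantile given $(Y_i)_{i\le N}$ under uniform directions, and randomize at ties. This test is rotation invariant and has level $\mathsf{a}$ under every null law.

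It remains to check that the conditional quantile converges in probability. Repeat the computation of \eqref{eq:gen} for two independent sets of directions that share the $Y_i$. The coefficient $c_A$ vanishes if $A$ has one element from each copy, and the bound for $|A|\ge3$ is unchanged. The two copies of $V_k$ are thus asymptotically independent, so the conditional law of $V_k$ converges in probability to the unconditional limit. This proves (c); for $\beta=0$ the trivial test suffices.\qed

\section{Proof of Theorem \ref{thm:pos} and Theorem \ref{thm:spec}}\label{sec:7}

\subsection{Proof of Theorem \ref{thm:pos}}

There is $q=q_N$ with $\alpha\Psi(q)\ge(1+\tau/2)\Gamma(q)$. By Lemma \ref{lem:psi}(b), it can be chosen bounded away from zero. Put $\sigma=\sqrt{1-q}$, and let $\sigma_0$ be a small constant.

\emph{Case 1: $\sigma\le\sigma_0$.} Take a $\sigma$-net of $\Sp^{M-1}$ with at most $(3/\sigma)^M$ points. For $w$ in the net, put
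\[
T_w=\prod_ig(Y_i,S_i(w)),\qquad g(y,s)=\frac1{2\sigma}\int e^{-|s-t|/\sigma}P(\dd t\mid y).
\]
Note that $\int g(y,s)\dd s=1$. Under a null law, the $S_i(w)$ are independent given the labels, with densities at most one. By \eqref{eq:Sw}, the same is true under $\PP_v$ given $(Y_i,S_i)_{i\le N}$, provided that $|v^*w|\le1/2$ and $\max_i|S_i|\le\log N$. In both situations the conditional mean of $T_w$ is at most one. So w.h.p.\ all these $T_w$ are at most $(4/\sigma)^M$.

Now work under $\PP_v$, and let $w$ be a net point within distance $\sigma$ of $v$. We have
\[
\log g(Y_i,S_i(w))\ge\log\frac{\pi_\sigma(Y_i,S_i)}{\sigma}-2-\frac{|S_i(w)-S_i|}{\sigma},\qquad\E_v(S_i(w)-S_i)^2\le C\sigma^2 .
\]
By Lemma \ref{lem:psi}(d) and Chebyshev's inequality, w.h.p.
\[
\log T_w\ge(1+\tau/3)M\log(1/\sigma)-CM>M\log(4/\sigma),
\]
provided that $\sigma_0$ is small. We reject when $\max_wT_w>(4/\sigma)^M$, and we let $\hat v$ be a maximizer. Then $|\hat v^*v|>1/2$ w.h.p.

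\emph{Case 2: $\sigma>\sigma_0$.} Here $q$ is bounded away from $0$ and $1$. There are constants $c_1>0$ and $q_1\in(1-\sigma_0^2,1)$ such that $\alpha\Psi(q)-\Gamma(q/q_1)\ge5c_1$. Take $\ell^K$ from Lemma \ref{lem:reg}(b). For large $K$, Proposition \ref{prop:free} gives $F_N(0)\ge4c_1$.

Randomize the data by setting $\theta_i'=\sqrt{q_1}\,\theta_i+\sqrt{1-q_1}\,\theta_i''$, where $\theta_i''$ is a uniform unit vector orthogonal to $\theta_i$. Put
\[
\mathcal{T}=\int\prod_i\ell^K(Y_i,\sqrt M\,w^*\theta_i')\,\dd w .
\]
The randomization preserves null laws, so $\E\mathcal{T}=1$ under each of them. Under $\PP_v$ it produces data whose channel is within $o(1)$ of $\mathcal{L}(Y,S_{[q_1]})$ in total variation. Each sample can thus be coupled to a sample from the channel of $\ell^K$, with failure probability $Ce^{-cK^2}+o(1)$. Changing one sample changes $\log\mathcal{T}$ by at most $4K^2$. For large $K$ we get $\E_v\log\mathcal{T}\ge3c_1M$. By the Efron-Stein inequality, $\mathcal{T}\ge e^{2c_1M}$ w.h.p. We reject on this event.

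For $|v^*w|\le\epsilon$, the Lipschitz property gives $\E_v\ell^K(Y_i,\sqrt M\,w^*\theta_i')\le1+C_K\epsilon+o(1)$. For small $\epsilon$, such $w$ contribute at most $e^{c_1M}$ to $\mathcal{T}$ w.h.p. Draw $\hat v$ from the density proportional to the integrand of $\mathcal{T}$. Then $|\hat v^*v|>\epsilon$ w.h.p.\qed

\subsection{Proof of Theorem \ref{thm:spec}}

We adapt the argument of \cite{LL,MM}. For large $K$, the denominator $\beta_K$ in the definition of $b$ is at least $1+\tau/2$. Since $a\ge-1$, the weights $T_i=b(Y_i)/(1+b(Y_i))$ lie in $[-C,1-c]$. Moreover, $\alpha\E[ab]=1$ and $\alpha\E b^2\le1/\beta_K$. Define
\[
\psi(\mu)=\mu+\alpha\E\frac{\mu T_1}{\mu-T_1}.
\]
Then $\psi(1)=z_0$ and $\psi'(1)=1-\alpha\E b^2\ge c$.

Let $T=\operatorname{diag}(T_i)$ and $\mathcal{D}_\perp=M^{-1}XTX^*$, where $X$ is an independent standard Gaussian matrix with $N$ columns and $M$ or $M-1$ rows. We use the following known facts \cite{SB,SC,FJ}, which allow weights of both signs. Suppose that a bounded $\mu$ exceeds $0$ and all the $T_i$ by a constant, and that $\psi'(\mu)\ge c$. Then $\lambda_1(\mathcal{D}_\perp)\le\psi(\mu)-c'$ w.h.p., and $M^{-1}\operatorname{Tr}(\psi(\mu)-\mathcal{D}_\perp)^{-1}-1/\mu\to0$ in probability.

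Replacing a uniform direction by $M^{-1/2}$ times a standard Gaussian vector rescales it by $1+o(1)$, w.h.p.\ uniformly in $i$. So the facts with $\mu=1$ give the claim under $\PP_0$. Under $\PP_v$, put $\mathbf{s}=(S_i)_{i\le N}$. In a basis starting with $v$, and up to an error that tends to zero in norm in probability,
\[
\mathcal{D}=\frac1M\begin{pmatrix}\mathbf{s}^*T\mathbf{s}&\mathbf{s}^*TX^*\\XT\mathbf{s}&XTX^*\end{pmatrix}.
\]
A number $z>\lambda_1(\mathcal{D}_\perp)$ is an eigenvalue of this matrix if and only if
\begin{equation}\label{eq:schur}
z=M^{-1}\mathbf{s}^*R(z)\mathbf{s},\qquad R(z)=T+M^{-1}TX^*(z-\mathcal{D}_\perp)^{-1}XT .
\end{equation}
The matrix $R(z_0)$ is bounded w.h.p., and the signs of the $S_i$ are independent of it. Its off-diagonal entries therefore contribute $o(1)$ in probability. By the Sherman-Morrison formula and the facts above, $R_{ii}(z_0)-T_i/(1-T_i)\to0$ in probability for each $i$.

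The right side of \eqref{eq:schur} at $z_0$ is thus $\alpha\E[bS^2]+o(1)=z_0+o(1)$ in probability. It is nonincreasing in $z$, so $\lambda_1(\mathcal{D})-z_0\to0$ in probability. Finally, w.h.p.\ every unit vector satisfies $\hat v^*\mathcal{D}\hat v\le\lambda_1(\mathcal{D}_\perp)+C|\hat v^*v|+o(1)$. This gives the claim about the eigenvector.\qed

\section{Proof of Theorem \ref{thm:range} and Theorem \ref{thm:univ}}\label{sec:8}

By Scheff\'e's lemma, the variable $U$ in \eqref{eq:ell} converges to $hG^2$ in total variation. Lemma \ref{lem:psi}(c) and its proof therefore allow us to compute $\ps$, and $\Psi$ on compact subsets of $[0,1)$, up to $o(1)$ from the pair
\begin{equation}\label{eq:ideal}
(Y,S)=\big(W+hG^2,\ \sqrt{1+h}\,G\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:range}}

Formula \eqref{eq:phis} is immediate from \eqref{eq:ideal}. For a constant radius, $Y$ is equivalent to $|S|$. With $\varrho=1+h$, we get
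\[
\ps\to\Lambda:=\E(\varrho G^2-1)^2=3\varrho^2-2\varrho+1=3h^2+4h+2 .
\]
If $-1<h<-1/3$, then $\Lambda<1$, while $\pc\ge1$ by Remark \ref{rem:cond}.

Now let $h>0$. For any radius, $Y$ depends on $S$ only through $|S|$. By convexity of relative entropy, $\Psi$ is largest for a constant radius. It thus suffices to show that $\limsup\pc\le\Lambda$ in that case. Lemma \ref{lem:psi}(b) handles $q$ near $0$. Lemma \ref{lem:psi}(a) handles $q$ near $1$, because $\Lambda>2$. It remains to prove $\Psi'\le\Lambda\Gamma'$ for the pair \eqref{eq:ideal} with $W=0$.

Put $x=q/(1-q)=2\Gamma'(q)$ and $\gamma=\varrho x$. Let $\mathrm{mmse}(s)$ be the minimal mean square error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $s$. Lemma \ref{lem:psi}(a) and the I-MMSE identity \cite{GSV} give
\[
2\Psi'(q)=x+\varrho-\varrho(1+x)^2\,\mathfrak{m},\qquad\mathfrak{m}=\E\big[G^2\,\mathrm{mmse}(\gamma G^2)\big].
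\]
The desired inequality is therefore
\begin{equation}\label{eq:goal}
\mathfrak{m}\ge\frac{1+2x-3\gamma}{(1+x)^2}.
\end{equation}
For fixed $\gamma$, the right side is increasing in $x\in[0,\gamma]$. As $\varrho\ge1$, it is at most $(1-\gamma)/(1+\gamma)^2$. In particular we may assume $\gamma\le1$. By Jensen's inequality,
\[
\mathrm{mmse}(s)=e^{-s/2}\,\E\frac1{\cosh(\sqrt s\,Z)}\ge e^{-s},
\]
so $\mathfrak{m}\ge(1+2\gamma)^{-3/2}$. Finally,
\[
(1+\gamma)^4-(1-\gamma)^2(1+2\gamma)^3=5\gamma^2+14\gamma^3+5\gamma^4-8\gamma^5\ge0\qquad(0\le\gamma\le1).
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:univ}}

Let $\nu_N=\mathcal{L}(W)$. The set
\[
\mathcal{J}=\{g\in L^1(\R):\|\nu_N*g\|_1\to0\}
\]
is a closed ideal of the convolution algebra $L^1(\R)$. It is contained in the ideal $L^1_0$ of functions with integral zero. A point is a set of spectral synthesis \cite[Section 7.2]{Rudin}. That is, a closed ideal equals $L^1_0$ if $0$ is the only common zero of the Fourier transforms of its elements. Applying this to the functions $p(\cdot-t)-p$, we see that \eqref{eq:TI} is equivalent to $\mathcal{J}=L^1_0$.

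Let $f$ be the density of $hG^2$. For any $\chi$ with $\chi f\in L^1$,
\begin{equation}\label{eq:conv}
\E\big|\E[\chi(hG^2)\mid W+hG^2]-\E\chi(hG^2)\big|=\big\|\nu_N*\big((\chi-\E\chi(hG^2))f\big)\big\|_1 .
\end{equation}
By \eqref{eq:phis} and uniform integrability, $\ps\to h^2$ if and only if $u\mapsto(u-h)f(u)$ belongs to $\mathcal{J}$. The Fourier transform of this function is $2\mathrm{i}h^2t(1-2\mathrm{i}ht)^{-3/2}$, which vanishes only at $t=0$. So $\ps\to h^2$ is also equivalent to $\mathcal{J}=L_0^1$. This proves (a).

Necessity in (b) follows from (a) and $h^2-o(1)\le\ps\le\pc$. Conversely, assume \eqref{eq:TI}. By \eqref{eq:conv} and sign symmetry, $\ell_q(Y,s)-\E\ell_q(Y,s)\to0$ in $L^1$ for the pair \eqref{eq:ideal}, for all $q$ and $s$. By the uniform integrability in Lemma \ref{lem:psi}(c),
\[
\Psi(q)\to\tfrac12\big(qh-\log(1+qh)\big)\le h^2\Gamma(q),
\]
where the inequality follows by comparing derivatives. The convergence is locally uniform on $[0,1)$, by monotonicity. For $q\le\epsilon$, Lemma \ref{lem:psi}(b) gives $\Psi/\Gamma\le h^2+C\epsilon+o(1)$. For $q\ge1-\epsilon$, we always have $\Psi/\Gamma\le1+C/\Gamma(1-\epsilon)$. If $\mathsf{I}(Y;S)$ is bounded, Remark \ref{rem:cond} improves this to $C/\Gamma(1-\epsilon)$. Letting $\epsilon\to0$ proves (b).

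For (c), recall that a log-concave density is unimodal and satisfies $\|f_W\|_\infty\le(\Var W)^{-1/2}$. If $\Var W\to\infty$, then $\|f_W(\cdot-t)-f_W\|_1\le2|t|\,\|f_W\|_\infty\to0$, so \eqref{eq:TI} holds. Also, $\mathsf{I}(Y;S)$ is bounded by \eqref{eq:MI}. Hence (b) applies. If $\Var W$ is bounded along a subsequence, then $W-\E W$ is tight along it, and \eqref{eq:TI} fails.\qed

\appendix
\section{Proof of the results in Section \ref{sec:4}}

\subsection{Proof of Lemma \ref{lem:sphere}}

The density in (a) is $(1+O(1/M))(2\pi)^{-1/2}(1-s^2/M)_+^{(M-j-2)/2}$. The upper bound follows from $\log(1-x)\le-x-x^2/2$, and the equivalence follows from Taylor's formula.

For (b), put $D=(s^2+t^2-2mst)/(1-m^2)$. The joint density is
\[
\frac{M-2}{2\pi M\sqrt{1-m^2}}\Big(1-\frac DM\Big)^{(M-4)/2}=\mathcal{K}_m(s,t)p(s)p(t)\exp\Big(\frac{-2+2D-D^2/4}M+O\Big(\frac{(1+D)^3}{M^2}\Big)\Big).
\]
Similarly,
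\[
p_M(s)=p(s)\exp\Big(\frac{-3+6s^2-s^4}{4M}+O\Big(\frac{(1+s^2)^3}{M^2}\Big)\Big).
\]
When $D=s^2+t^2$, the terms of order $1/M$ in $\log(k_m/\mathcal{K}_m)$ add up to $-(s^2-1)(t^2-1)/(2M)$. To conclude, use $D=(1+O(|m|))(s^2+t^2)$ and $|\log\mathcal{K}_m|\le m^2+|m|(s^2+t^2)$.\qed

\subsection{Proof of Lemma \ref{lem:psi}}

(a) Monotonicity is the data processing inequality for the Ornstein-Uhlenbeck semigroup. The relative entropy of $\mathcal{N}(\sqrt q\,S,1-q)$ with respect to $\mathcal{N}(0,1)$ is $\Gamma(q)+qS^2/2$. The identity then follows from the chain rule.

(b) Let $\mathsf{h}_k$ be the orthonormal Hermite polynomials. We have $\sqrt{k!}\,|\mathsf{h}_k(s)|\le\E|s+\mathrm{i}Z|^k$. By Condition \ref{cond:2}, the $L^3$ norms of $\mathsf{h}_k(S)$ and $\mathsf{h}_k(Z)$ are at most $C^k$. Mehler's formula reads $\mathcal{K}_m(s,t)=\sum_km^k\mathsf{h}_k(s)\mathsf{h}_k(t)$, and $\E[\mathsf{h}_k(S)\mid Y]=0$ for odd $k$. This gives the second claim. It also gives
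\[
\ell_q(Y,Z)=1+\tfrac q2\,a(Y)(Z^2-1)+O(q^2)\quad\text{in }L^3 .
\]
Now use $x\log x=(x-1)+\frac12(x-1)^2+O(|x-1|^3)$ for $x\ge0$, and $\Gamma(q)=q^2/4+O(q^3)$.

(c) Since $\ell_q(y,s)\le(1-q)^{-1/2}e^{s^2/2}$, the quantity $\E\ell_q(Y,Z)^{1+c}=\E\ell_q(Y,S_{[q]})^c$ is bounded for small $c$. Let $\chi$ be bounded and Lipschitz. The measures $\E[\chi(S);Y\in\cdot\,]$ and $\E[\chi(\tilde S);\tilde Y\in\cdot\,]$ are $o(1)$ apart in total variation, and so are the laws of $Y$ and $\tilde Y$. Hence
\[
\E\big|\E[\chi(S)\mid Y]-\E[\chi(\tilde S)\mid\tilde Y]\big|\to0 .
\]
Apply this to $\chi=\mathcal{K}_{\sqrt q}(s,\cdot)$ and to truncations of $s^2$, and conclude by uniform integrability. The bound $|S|\le\sqrt M$ is not used anywhere in this lemma.

(d) Let $q=1-\sigma^2$ and $k=\lfloor S/\sigma\rfloor$. Write $\Ent$ for differential entropy and $\mathsf{H}$ for Shannon entropy. Then $\Psi(q)=-\Ent(S_{[q]}\mid Y)+O(1)$, and
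\[
\Ent(S_{[q]}\mid Y)=\Ent(S_{[q]}\mid k,Y)+\mathsf{H}(k\mid Y)-\mathsf{H}(k\mid S_{[q]},Y).
\]
The first term on the right is $\log\sigma+O(1)$. Indeed, it is at least $\Ent(\sigma Z)$, and the conditional variance is at most $2\sigma^2$. The second term is $-\E\log\pi_\sigma(Y,S)$. The third is $O(1)$, because the integer $k-\lfloor S_{[q]}/(\sigma\sqrt q)\rfloor$ has a bounded second moment. The remaining claim follows from
\[
\PP\big(\pi_\sigma(Y,S)<e^{-t}\big)\le\PP(|S|>t)+(2t/\sigma+2)e^{-t}.
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:reg}}

(a) Let $B$ be a real Brownian motion. Along $(Y;q,B_q)$, both $u$ and $\partial_xu$ are bounded martingales in $q$, and $u\ge c$. It\^o's formula gives $\Psi_\ell'(q)=\frac12\E[(\partial_xu)^2/u]$. This is bounded and smooth for $q<1$. It is nondecreasing because $(x,y)\mapsto y^2/x$ is convex for $x>0$.

(b) Let $\chi(s)=\min\{1,(K+1-|s|)_+\}$ and
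\[
\ell^K(y,s)=(1-e^{-K^2})\,\chi(s)\,\ell_{q_1}(y,s)+n(y),
\]
where $n(y)$ is fixed by the normalization $\int\ell^K(y,s)p_M(s)\dd s=1$. By Lemma \ref{lem:sphere}(a), for large $N$,
\[
\tfrac12e^{-K^2}\le n(y)\le1,\qquad\E\,n(Y)\le e^{-K^2}+\PP(|S_{[q_1]}|>K)+o(1).
\]
The density $\ell_{q_1}(y,\cdot)p$ is bounded and Lipschitz, uniformly in $y$. Hence $\ell^K$ is regular and $|\log\ell^K|\le2K^2$. The bounds on the total variation and on the second moment also follow.

The function $u(Y;q,\sqrt q\,Z)$ associated with $\ell^K$ is at most $\ell_{q_1q}(Y,Z)+1$. It is also within $Ce^{-cK^2}+o(1)$ of $\ell_{q_1q}(Y,Z)$ in $L^1$, uniformly in $q$. The last claim now follows from the $L^{1+c}$ bound in Lemma \ref{lem:psi}(c).\qed

\end{document}
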